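# Monotone Allocation in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that shows one of $m$ ads in each of $T$ rounds and values each click at the advertiser's bid. The platform can be made truthful exactly when its allocation rule is monotone: a higher bid must never yield fewer expected clicks. For unstructured adversarial bandits, a monotone rule with regret $O(\sqrt{mT\log m})$ was found recently, and the corresponding problem for linear bandits was left open. We settle it up to logarithmic factors. When click rates are linear in $d$ known features and are chosen by an oblivious adversary, we give an exactly monotone rule with regret $\tilde O(\sqrt{dT})$. The rule needs only a quantitative form of local observability. It therefore also gives regret $\tilde O(\sqrt{\alpha T})$ for undirected feedback graphs with independence number $\alpha$. Both rates match the lower bounds for unconstrained algorithms.

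## 1 Introduction

Suppose that a platform collects a bid from each of $m$ advertisers and then shows one ad per round. It does not know the click rates, which may change arbitrarily over time. Its objective is small regret in bid-weighted clicks against the best single ad in hindsight. Since advertisers are strategic, the allocation rule must also be *monotone* in each bid. Monotonicity is necessary for truthfulness, and Babaioff et al. (2015) showed that it is sufficient even when counterfactual clicks are never observed.

Slivkins (2011) and Babaioff et al. (2014, Section 8) asked, for the various bandit models, whether monotone rules can match the regret of unconstrained algorithms. For unstructured adversarial bandits, the best bound was long $\tilde O(m^{1/3}T^{2/3})$ (Babaioff et al., 2014). A recent preprint (arXiv:2612.32604) improves it to $O(\sqrt{mT\log(2m)})$ and lists optimal monotone rules for linear bandits as an open problem. We address that problem. Two scenarios show why a polynomial dependence on $m$ is undesirable.

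**Shared Features**: A platform has many ads, but their click rates are linear in a few known features. Showing one ad is then informative about all of them. Without incentive constraints, regret $O(\sqrt{dT\log m})$ is achievable (Bubeck et al., 2012).

**Side Observations**: A user's response to one ad reveals how she would have responded to similar ads. Without incentive constraints, the regret depends on the independence number of the similarity graph (Mannor and Shamir, 2011).

In both scenarios, sharing information threatens monotonicity. One bid can change which ads are explored, and so change the estimates of every competitor. Moreover, an ad that is shown because it is informative can lose that role when its bid rises.

Our starting point is the work of Chaudhuri and Tewari (2015) on ranking with top-1 feedback. They reserve randomly placed rounds for exploration, estimate all relevances from those rounds alone, and feed the estimates to Follow the Perturbed Leader (FTPL; Kalai and Vempala, 2005). Related schemes go back to Awerbuch and Kleinberg (2008). When its exploration ignores the bids, such a scheme is automatically monotone. Its regret is of order $T^{2/3}$, and Chaudhuri and Tewari show that this rate is forced in their problem because *local observability* fails.

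In our two scenarios, local observability holds. We exploit this by running their separation of exploration and exploitation at logarithmically many accuracies at once. Each accuracy explores only the ads that are still competitive at that accuracy. Exploration then depends on the bids, but we arrange that the direct benefit of a higher bid outweighs every effect that passes through exploration.

Several other ingredients have known origins:

- The exploration weights follow online set cover (Alon et al., 2009).
- Elimination by a random pivot resembles Interleaved Filter (Yue et al., 2012).
- Earning negative regret from a discarded arm that recovers appears in Auer and Chiang (2016).
- The potential analysis of FTPL follows Abernethy et al. (2014).
- Masking small errors by noise comes from differential privacy (McSherry and Talwar, 2007).
- Mixing in a rule with strict incentives to absorb a small error appears in Nissim et al. (2012).

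## 2 Notation and Preliminaries

There are $m\ge2$ objects, with bids $b\in[0,1]^m$ known to the learner. An oblivious adversary fixes click vectors $r_1,\dots,r_T\in[0,1]^m$. In round $t$ the learner shows an object $j_t$ and receives feedback as described in Section 3. Write
$$N_j(t)=\sum_{u\le t}r_u(j),\qquad S_j(t)=b_jN_j(t).$$
The **regret** is
$$\max_j S_j(T)-\mathbb E\sum_{t=1}^T b_{j_t}r_t(j_t).$$

We call a rule **monotone** if, for every admissible sequence $r_1,\dots,r_T$, every object $i$ and every round $t$, the probability $\mathbb P(j_t=i)$ is nondecreasing in $b_i$ when the other bids are fixed. This implies the usual ex-post condition, which asks only that $\sum_t r_t(i)\mathbb P(j_t=i)$ be nondecreasing.

The letters $c,C$ denote positive absolute constants. Let $L_0$ be a sufficiently large absolute constant and put
$$L=L_0+\ln(mT),\qquad Q=L^2,\qquad K=L^3.$$
The notation $\tilde O$ hides powers of $L$. A quantity is **negligible**, written $\mathrm{negl}$, if its absolute value is at most $e^{-cL^2}$. It stays negligible after multiplication by $e^{CL}$.

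We use Freedman's inequality (1975). If a martingale starts at zero, has increments bounded by $B$ and has total conditional variance at most $V$, then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2V+2By/3))$.

## 3 Feedback Models

**Linear Bandits**: Object $j$ has a known feature vector $\phi_j\in\mathbb R^d$, and we may assume that these vectors span $\mathbb R^d$. The adversary chooses arbitrary $\theta_t$ with $r_t(j)=\langle\phi_j,\theta_t\rangle\in[0,1]$ for all $j$. The learner observes $r_t(j_t)$.

Our results also hold if the learner observes an independent $[0,1]$-valued click with mean $r_t(j_t)$. In that case $\mathbb P(j_t=i)$ includes this observation noise.

**Feedback Graphs**: The objects are the vertices of a known undirected graph with independence number $\alpha$. The vectors $r_t$ are arbitrary. The learner observes $r_t(j)$ for every $j$ in the closed neighborhood of $j_t$.

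## 4 Summary of Results

All bounds are against an oblivious adversary. Proofs not given in the main text are in the appendix.

**Result 1**: Every feedback model that is locally observable with budget $D$ (Definition 1) has a monotone rule with regret $\tilde O(\sqrt{DT})$.

**Result 2**: The minimax regret of monotone rules in adversarial linear bandits is $\tilde\Theta(\sqrt{dT})$. To our knowledge, all earlier monotone rules have regret that is polynomial in $m$ or of order at least $T^{2/3}$.

**Result 3**: The minimax regret of monotone rules with an undirected feedback graph is $\tilde\Theta(\sqrt{\alpha T})$.

**Result 4**: The same rates are achieved by pay-per-click auctions that are truthful in expectation and individually rational for every realization.

The hidden power of $L$ is large, and we have not tried to optimize it.

## 5 Relevant Definitions from Partial Monitoring

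Local observability asks that competitive actions can be compared using feedback from competitive actions alone (Bartók et al., 2014). We need a quantitative version for a shrinking set of competitors. To *probe* an object means to show it and record the feedback.

**Definition 1**: A model is *locally observable with budget* $D\ge1$ if there is a deterministic online procedure of the following kind. It receives sets $[m]=A(0)\supseteq A(1)\supseteq\cdots$. After each set it outputs weights $z(t)\in\mathbb R_+^m$, which are coordinatewise nondecreasing in $t$ and satisfy $\|z(t)\|_1\le D$. Let $0<\pi\le1/D$, and suppose that round $t+1$ probes at most one object, namely $l\in A(t)$ with probability $\pi z_l(t)$. Then the feedback yields, for each $j\in A(t)$, an estimate $\hat r(j)$ with
$$|\mathbb E\,\hat r(j)-r_{t+1}(j)|\le\frac1T,\qquad \mathbb E\,\hat r(j)^2\le\frac1\pi,\qquad|\hat r(j)|\le\frac1\pi.\tag{1}$$

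The budget includes the weights of objects that have already left the set.

**Theorem 1.** *Linear bandits are locally observable with budget $O(dL^2)$. Feedback graphs are locally observable with budget $O(\alpha L)$.*

*Proof.* In both models, start from $z_j=1/m$ and let $A$ denote the current set. All estimates are zero in a round without a probe.

*Linear bandits.* Put
$$\Sigma_0=\frac1{mT^2}\sum_j\phi_j\phi_j^\top,\qquad\Sigma=\Sigma_0+\sum_{l\in A}z_l\phi_l\phi_l^\top.$$
While $v=\max_{j\in A}\phi_j^\top\Sigma^{-1}\phi_j$ exceeds $1$, take a maximizer $j$, set $y=\Sigma^{-1}\phi_j/v$, and multiply $z_l$ by $1+\langle\phi_l,y\rangle^2$ for every $l\in A$. Since $y^\top\Sigma y=1/v<1$, each update adds less than $1$ to $\|z\|_1$.

To count the updates, scan the objects in reverse order of departure from $A$, beginning with those that remain. Add $j$ to an initially empty set $O$ whenever
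$$\phi_j^\top\Big(\tfrac12\Sigma_0+\sum_{l\in O}\phi_l\phi_l^\top\Big)^{-1}\phi_j>1.$$
Each addition at least doubles the determinant of the inner matrix, so $|O|\le d\log_2(1+2mT^2)$.

Consider an update with maximizer $j$. All objects scanned up to and including $j$ are still in $A$. Cauchy–Schwarz therefore gives
$$1=\langle\phi_j,y\rangle^2\le\tfrac12y^\top\Sigma_0y+\sum_{l\in O\cap A}\langle\phi_l,y\rangle^2.$$
The first term on the right is below $1/2$, so the update multiplies $\prod_{l\in O}z_l$ by at least $3/2$. After $n$ updates, $(3/2)^n\le(m(n+1))^{|O|}$. Since $|O|\le m$, this gives $n=O(|O|L)=O(dL^2)$.

If $l$ is probed and $o$ is observed, set $\hat r(j)=\pi^{-1}\phi_j^\top\Sigma^{-1}\phi_l\,o$. The last two bounds in (1) hold because $\phi_l^\top\Sigma^{-1}\phi_l\le1$ on $A$. The bias is
$$|\phi_j^\top\Sigma^{-1}\Sigma_0\theta_{t+1}|\le(\theta_{t+1}^\top\Sigma_0\theta_{t+1})^{1/2}\le1/T.$$

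*Feedback graphs.* Let $w_j$ be the total weight of the objects of $A$ in the closed neighborhood of $j$. While some $j\in A$ has $w_j<1$, double those weights. Each update adds less than $1$ to $\|z\|_1$.

Build an independent set $O$ greedily in reverse order of departure. Every $j\in A$ has a member of $O\cap A$ in its closed neighborhood. Thus each update doubles a weight in $O$ that was below $1$, and there are at most $\alpha(1+\log_2m)$ updates. Set $\hat r(j)=r_{t+1}(j)/(\pi w_j)$ if the probe reveals $j$, and $\hat r(j)=0$ otherwise. This satisfies (1). ∎

## 6 Monotone Algorithm for Obtaining Minimax Regret

Fix a model with budget $D$. For each *scale* $s=0,1,\dots$ define
$$\lambda_s=2^sL^{38}\sqrt{DT},\qquad\rho_s=L^{-8}\lambda_s,\qquad\sigma_s=L^{-20}\lambda_s,$$
$$\pi_s=L^3T/\sigma_s^2,\qquad\mu_s=8L^{31}D\pi_s=8L^{-2}4^{-s}.$$
Scale $s$ discards objects that fall about $\lambda_s$ behind. It sees scores blurred by about $\rho_s$, and it estimates click totals to within $\sigma_s$.

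If $\lambda_0\ge T$, showing a uniformly random object already meets our regret bound. So assume $\lambda_0<T$, and let $J$ be the first scale with $\lambda_J\ge T$. Then $J\le\log_2T$, $T\ge L^{76}$ and $\sum_s\mu_s\le1/4$.

### 6.1 Gaps and Comebacks

**Definition 2**: Let $Y(t)\in\mathbb R^m$ be a score path with $Y(0)=0$. Its *gaps*, *record gaps* and *comeback level* are
$$g_j(t)=\max_lY_l(t)-Y_j(t),\qquad G_j(t)=\max_{u\le t}g_j(u),$$
$$\Lambda(t)=\max\Big\{\lambda_0,\ \max_{u\le t,\,j}G_j(u)\,e^{-Kg_j(u)/G_j(u)}\Big\}.$$
A term with $G_j(u)=0$ counts as zero.

Thus $\Lambda$ is large only if some object was once far behind and later recovered almost all of its deficit.

**Lemma 2.** *For every score path the following hold.*

(a) *For all $j$ and $t$, either $G_j(t)\le e\Lambda(t)$ or $g_j(t)\ge G_j(t)/K$. If $g_j(t)=0$, then $G_j(t)\le\Lambda(t)$.*

(b) *If all gaps change by at most $\delta$ and remain nonnegative, then each $G_j$ changes by at most $\delta$, and $\Lambda$ by at most $(K+1)\delta$.*

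(c) *Let $\omega\ge\Lambda(t)$ and $\eta\le L^{-5}$. Suppose that $|Y'_j(u)-Y_j(u)|\le\eta(G_j(u)+\omega)$ for all $j$ and all $u\le t$. Then the statistics of $Y'$ satisfy, for $u\le t$,*
$$|g'_j(u)-g_j(u)|,\ |G'_j(u)-G_j(u)|\le5\eta(G_j(u)+\omega),\qquad|\Lambda'(t)-\Lambda(t)|\le CK\eta\,\omega.$$

From now on, $g,G,\Lambda$ without decoration refer to the true path $S$.

### 6.2 Exploration

We first define the exploration process as if every requested probe were granted. It maintains shrinking sets
$$A_0(t)\subseteq\dots\subseteq A_J(t)=[m],$$
all initially equal to $[m]$. Each scale runs its own copy of the procedure in Definition 1, with weights $z^s(t)$.

Each scale owns a fixed subinterval of $[0,1]$ of length $\pi_sD$, and these intervals are disjoint. In round $t$, object $j\in A_s(t-1)$ is given a piece of length $\pi_sz_j^s(t-1)$ inside the interval of scale $s$. A fresh uniform point of $[0,1]$ determines the probe, if there is one. Scale $s$ computes its estimates $\hat r_t^s$ from its own probes only.

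Let $s_j(t)=\min\{s:j\in A_s(t)\}$ and
$$\hat N_j^s(t)=\sum_{u\le t}\hat r_u^{\max\{s,\,s_j(u-1)\}}(j),\qquad\hat N_j=\hat N_j^0.$$

The process sees the bids only through the *noisy bids*
$$\tilde b_{j,s,n}=b_j+2^{-n}E_{j,s,n},\qquad0\le s<J,\quad1\le n\le\lceil2\log_2T\rceil,$$
where the $E_{j,s,n}$ are independent standard exponential variables. For $s<J$ define the *noisy scores*
$$R_j^s(t)=\begin{cases}R_j^{s+1}(t)&\text{if }j\notin A_{s+1}(t),\\0&\text{if }j\in A_{s+1}(t)\text{ and }\hat N_j^{s+1}(t)\le\rho_s,\\\tilde b_{j,s,n}\hat N_j^{s+1}(t)&\text{if }j\in A_{s+1}(t)\text{ and }2^{n-1}\rho_s<\hat N_j^{s+1}(t)\le2^n\rho_s.\end{cases}$$
The range of $n$ suffices because $|\hat N_j^s|\le T/\pi_J\le T^2$.

Each scale $s<J$ starts with a uniformly random *pivot* $v$, which it *marks*. Marks are permanent. After each round, the scales $s=J-1,\dots,0$ are updated in this order as follows, with $R=R^s(t)$. A scale stops forever once its set is empty.

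> **Update of scale $s$**
>
> 1. Replace $A_s$ by $A_s\cap A_{s+1}$.
> 2. Remove from $A_s$ every $j$ with $R_j<R_v-2\lambda_s$.
> 3. Let $w$ maximize $R$ over $[m]$, with ties broken by index. If $R_w\le R_v+6\lambda_s$, go to step 6.
> 4. Mark $w$ if $w\in A_s$. Remove every $j$ with $R_j<R_w-2\lambda_s$.
> 5. If at least $Q$ pivots have been drawn at this scale, empty $A_s$ (an *overflow*). Otherwise draw a new pivot $v$ uniformly from $A_s$, mark it, and go to step 2.
> 6. Record $\tilde g_j(t)=(R_v-R_j)_+$ for all $j\in[m]$. Compute the comeback level of Definition 2 with $\tilde g$ in place of $g$. If it exceeds $10K\lambda_s$, empty $A_s$.

No scale depends on any smaller scale, and at most $4L^3$ objects are ever marked. Define the *boost weights*
$$\nu_j^s(t)=L^{-31}\frac{z_j^s(t)}D\,\mathbf 1\{j\in A_s(t)\}+L^{-20}\,\mathbf 1\{j\text{ has been marked at a scale}\ge s\}.\tag{2}$$
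They satisfy $\|\nu^s\|_1\le5L^{-17}$.

### 6.3 Exploitation

Exploitation uses the exact bids. Let $\hat S_j=b_j\hat N_j$, let $\hat S^*=\max_j\hat S_j$, and let $\hat g,\hat G,\hat\Lambda$ be the statistics of the path $\hat S$.

A *profile* is a triple $(\kappa,\vartheta,B)$ with $B\in\mathbb R_+^m$. At time $t$ it has the following distribution, where $s$ ranges over $0,\dots,J$ and $\mathbf e_j$ is the $j$th basis vector.

| Profile | $(\kappa,\vartheta,B)$ | Probability |
|---|---|---|
| main | $(1,0,0)$ | $1-\sum_s\mu_s$ |
| plain, scale $s$ | $(K^{-3},\lambda_s,0)$ | $\mu_s(1-\sum_j\nu_j^s)/2$ |
| $j$-boosted, scale $s$ | $(K^{-3},\lambda_s,\beta\mathbf e_j)$, with $\beta$ exponential of mean $11\lambda_s$ | $\mu_s\nu_j^s/2$ |
| spread, scale $s$ | $(K^{-3},\vartheta,0)$, with $\vartheta$ uniform on $[\lambda_s,(1+22L^7)\lambda_s]$ | $\mu_s/2$ |

Given a profile, put $\gamma_t=(2-t/T)/10$ and
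$$H_j=\max\{\hat\Lambda/K^2+\vartheta,\ \kappa\hat G_j\},\qquad\tau_j=H_j/K,\qquad I_j=\hat S_j+B_j+\gamma_tH_j+b_j\tau_j.\tag{3}$$
The *index* of $j$ is $I_j+\tau_jZ_j$, where the $Z_j$ are independent standard Gumbel variables. Let $x(t)$ be the distribution of the object with the largest index, averaged over $Z$ and the profile.

> **Algorithm 1: Monotone FTPL**
>
> 1. Round every bid down to a multiple of $1/T$.
> 2. With probability $1/T$, use the following rule for the whole horizon: show $i$ with probability $(1+b_i-\bar b)/m$, where $\bar b$ is the mean bid.
> 3. Otherwise, in round $t+1$, let $P_j(t)=\sum_s\pi_sz_j^s(t)\mathbf 1\{j\in A_s(t)\}$.
>    - If $x(t)\ge P(t)$ fails in some coordinate, show uniformly random objects from now on.
>    - Otherwise, if exploration requests a probe, grant it.
>    - Otherwise, draw an object from $(x(t)-P(t))/(1-\|P(t)\|_1)$ and discard its feedback.

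**Discussion of Algorithm 1.** As long as the test in step 3 passes, the object shown in round $t+1$ has conditional distribution exactly $x(t)$. Three features make this distribution both good and monotone.

First, an object that was once far behind is estimated coarsely. It receives a correspondingly large perturbation and an optimistic bonus $\gamma_tH_j$. If it recovers, the bonus earns negative regret, which pays for stopping the fine scales.

Second, raising $b_i$ alters scale $s$ at a rate of about $N_i/\rho_s$, and an alteration moves the estimates by only $O(\sigma_s)$. The direct effect moves the index of $i$ at rate $N_i$, so it dominates.

Third, an unmarked object cannot change the exploration that decides its own weight, except by staying longer. The few marked objects can. The second term of (2) gives them enough additional sensitivity to their own bids to cover any loss.

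**Theorem 3.** *In every model that is locally observable with budget $D$, Algorithm 1 is monotone and has regret $O(L^{43}\sqrt{DT})$.*

The proof uses three lemmas. For fixed $(I,\tau)$ with all $\tau_j\ge1$, write
$$\Phi=\mathbb E\max_j(I_j+\tau_jZ_j),\qquad p_i=\frac{\partial\Phi}{\partial I_i},\qquad W_i=\frac{\partial p_i}{\partial I_i}.$$
Here $p_i$ is the probability that $i$ has the largest index.

**Lemma 4.** *The following hold.*

(a) *$0\le W_i\le p_i/\tau_i$, and $\xi^\top\nabla_I^2\Phi\,\xi\le2\sum_iW_i\xi_i^2$ for all $\xi\in\mathbb R^m$.*

(b) *Let $(I,\tau)$ move with velocities of size at most $e^{CL}$. If $\dot I_i+\zeta\dot\tau_i-\dot I_j-\zeta'\dot\tau_j\ge a$ for all $j\ne i$ and all $|\zeta|,|\zeta'|\le Q$, then $\dot p_i\ge aW_i-\mathrm{negl}$. The corresponding upper bound also holds.*

(c) *If $|I'_j-I_j|+|\tau'_j-\tau_j|\le L^{-7}\tau_j$ for all $j$, then $p'_i\le2p_i+\mathrm{negl}$ and $W'_i\le2W_i+\mathrm{negl}$.*

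(d) *Take a non-main profile of scale $s$ with $\|B\|_\infty\le11Q\lambda_s$. Put $H=\hat\Lambda/K^2+\vartheta$ and $\tau=H/K$. Except with negligible probability, every $l$ with $H_l>H$ has index below $\hat S^*$ and does not win. Up to negligible errors,*
$$p_i=\frac{e^{b_i+(\hat S_i+B_i)/\tau}}{\sum_le^{b_l+(\hat S_l+B_l)/\tau}},\qquad W_i=\frac{p_i(1-p_i)}\tau.$$

Call a run of the exploration process *good up to time $t$* if all $E_{j,s,n}\le Q$, no overflow has occurred, and
$$\Big|\sum_{u\le t'}\mathbf 1\{j\in A_s(u-1)\}\big(\hat r_u^s(j)-r_u(j)\big)\Big|\le\frac{\sigma_s}4\quad\text{for all }j,\ s\text{ and }t'\le t.\tag{4}$$
For an object $i$, the *$(s,n)$-reset run* uses the same randomness as the actual run, except that $E_{i,s,n}=0$.

**Lemma 5.** *The actual run and each reset run are good up to time $T$, except with negligible probability. In a run that is good up to time $t$, the following hold at time $t$.*

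(a) *If $j\notin A_s$, then $G_j+\Lambda\ge\lambda_s$. If $j\in A_s$, then $G_j\le9\lambda_s$ and $\Lambda\le18K\lambda_s$.*

(b) *$|\hat N_j-N_j|\le\sigma_{s_j(t)}\le2L^{-20}(G_j+\Lambda)$. Also, $|\hat N_j-\hat N_j^{s+1}|\le2\sigma_s$ for all $s<J$.*

(c) *$\Lambda/2\le\hat\Lambda\le2\Lambda$. In every profile, $\sigma_{s_j(t)}+|H_j-H_j^\circ|\le CL^{-8}\tau_j$, where $H_j^\circ$ is given by (3) with the true statistics $G_j,\Lambda$.*

(d) *$x(t)\ge P(t)$.*

**Lemma 6.** *Let $\nu'$ be the boost weights in a reset run for object $i$. If, in the actual run, $i$ has not been marked at any scale $\ge k$ by time $t$, then $\nu_i'^{\,k}(t)\le\nu_i^k(t)$.*

## 7 Regret Bounds for Linear Bandits, Feedback Graphs and Auctions

Theorems 1 and 3 give the following.

**Corollary 7.** *There are monotone rules with regret $O(L^{44}\sqrt{dT})$ for adversarial linear bandits, and $O(L^{44}\sqrt{\alpha T})$ for undirected feedback graphs.*

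Taking all bids equal to $1$ shows that both bounds are tight up to logarithmic factors. Linear bandits contain the $d$-armed bandit, whose regret is $\Omega(\sqrt{dT})$ for $2\le d\le T$ (Auer et al., 2002). For every graph with $\alpha\ge2$, the regret is $\Omega(\sqrt{\alpha T})$ once $T\ge C\alpha^3$ (Mannor and Shamir, 2011).

Babaioff et al. (2015, Theorem 4.1) transform any monotone rule, for any $\varepsilon\in(0,1)$, into a mechanism that calls the rule once. The mechanism is truthful in expectation and individually rational for every realization. Its allocation agrees with that of the rule with probability at least $1-m\varepsilon$. Taking $\varepsilon=1/(mT)$ adds at most $1$ to the regret.

**Corollary 8.** *The bounds of Corollary 7 are achieved by pay-per-click mechanisms that are truthful in expectation for every admissible sequence $r_1,\dots,r_T$, and individually rational for every realization.*

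## 8 Conclusion

Up to logarithmic factors, monotonicity does not increase the minimax regret of adversarial linear bandits or of bandits with undirected feedback graphs. The only property of the feedback that we used is local observability.

Two questions remain. The first is the right power of the logarithm. Ours is large, so the improvement over unstructured rules is asymptotic. The second concerns noisy clicks in the linear model. There our guarantee holds for every sequence $\theta_t$, in expectation over the observation noise. We do not know whether the same regret is possible when monotonicity is required for every realized table of clicks, including tables that are far from linear. For noiseless linear feedback and for feedback graphs, our guarantee is fully ex-post.

## Appendix A: Gaps and Perturbed Leaders

### A.1 Proof of Lemma 2

Let $f(G,g)=Ge^{-Kg/G}$ on $0\le g\le G$. If $g<G/K$, then $f>G/e$. Also $f(G,0)=G$. This proves (a). Part (b) follows from $|\partial_Gf|\le1$ and $|\partial_gf|\le K$.

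For (c), fix $u\le t$. By (a), a leader of $Y(u)$ has error at most $2\eta\omega$. For any $j$, part (a) and $\eta\le1/K$ give
$$Y'_j(u)-\max_lY_l(u)\le\eta(G_j(u)+\omega)-g_j(u)\le4\eta\omega.$$
So the two maxima differ by at most $4\eta\omega$. The bounds on gaps and record gaps follow.

Now consider one term $f(G_j(u),g_j(u))$. If $G_j(u)\le\omega$, both arguments change by at most $10\eta\omega$, so the term changes by $O(K\eta\omega)$. Otherwise both arguments change by at most $10\eta G_j(u)$, so the term changes by a factor $1+O(K\eta)$. The term is at most $\omega$, so the change is again $O(K\eta\omega)$. ∎

### A.2 Proof of Lemma 4

Put $\zeta_j(y)=(y-I_j)/\tau_j$, $u_j=e^{-\zeta_j}$ and $U=\sum_ju_j$. Index $j$ has distribution function $e^{-u_j}$. Hence
$$p_i=\int\frac{u_i}{\tau_i}e^{-U}\,dy,\qquad W_{ij}:=-\frac{\partial p_i}{\partial I_j}=\int\frac{u_iu_j}{\tau_i\tau_j}e^{-U}\,dy\quad(j\ne i).\tag{5}$$
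Shift invariance gives $W_i=\sum_{j\ne i}W_{ij}$.

Two regions contribute negligibly to these integrals. The first is where $|\zeta_i|>Q$, or $|\zeta_j|>Q$ in the case of $W_{ij}$. This follows from the Gumbel tails, even with an additional factor $1+|\zeta_i|+|\zeta_j|$ in $W_{ij}$. The second is where $U>Q$. There both integrands are at most $Ce^{-Q/2}(u_i/\tau_i)e^{-u_i/2}$.

(a) Differentiating the first integral gives $W_i=\int\tau_i^{-2}u_i(1-u_i)e^{-U}dy\le p_i/\tau_i$. The Hessian form equals $\sum_{i<j}W_{ij}(\xi_i-\xi_j)^2\le2\sum_iW_i\xi_i^2$.

(b) Condition on $Z_i$ and differentiate the product of the other distribution functions. This gives
$$\dot p_i=\sum_{j\ne i}\int\frac{u_iu_j}{\tau_i\tau_j}e^{-U}\big(\dot I_i+\zeta_i\dot\tau_i-\dot I_j-\zeta_j\dot\tau_j\big)\,dy.$$
Discard the first negligible region.

(c) We have $|\zeta_l-\zeta'_l|\le L^{-7}(1+|\zeta'_l|)$. Discard both negligible regions from the primed integrals. On what remains, $U'\le Q$, so every $\zeta'_l\ge-\ln Q$. If $\zeta'_l\le Q$, then $u_l/u'_l=1+O(L^{-5})$. If $\zeta'_l>Q$, then $u_l\le e^{-Q/2}$. Thus $U\le U'+O(L^{-3})$, and each primed integrand is at most twice the unprimed one.

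(d) If $H_l>H$, then $\hat G_l=K^3H_l>K\hat\Lambda$. Lemma 2(a) gives $\hat g_l\ge K^2H_l$. Since $B_l\le11QH_l$, it follows that $I_l\le\hat S^*-H_l$. Therefore $u_l(y)\le e^{-K}$ for $y\ge\hat S^*$, and the same holds if $H_l$ is replaced by $H$.

For $y<\hat S^*$, a leader of $\hat S$ alone gives $U\ge e^{K/10}>Q$, so this region is negligible. This proves the first claim. It also shows that replacing every $H_l$ by $H$ changes the integrals (5) negligibly. With a common $\tau$, those integrals evaluate to the stated formulas. ∎

For later use, write the index of $j$ as $\hat S_j+B_j+H_jM_j$. Except with negligible probability,
$$M_j:=\gamma_t+(b_j+Z_j)/K\in[1/11,\,1/4]\quad\text{for all }j.\tag{6}$$
Indeed, (6) holds whenever all $|Z_j|\le Q$.

## Appendix B: The Exploration Process

### B.1 Proof of Lemma 5

**Good runs.** The exponential variables exceed $Q$ with negligible probability. The sum in (4) differs by at most $1$ from a martingale. That martingale has increments at most $2/\pi_s\le2\sigma_s/L^3$ and total conditional variance at most $T/\pi_s=\sigma_s^2/L^3$. Freedman's inequality and a union bound give (4), except with negligible probability.

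To bound the probability of an overflow at scale $s$, condition on the whole paths $R^s$ and $A_{s+1}$. They do not depend on the pivots of this scale. Suppose that a pivot is drawn from a set $A$ at time $t_0$. Say that $l$ *survives* pivot $j$ if, when $j$ is drawn, step 4 is later reached and $l$ is still in $A_s$ just after its first such execution. A pivot does not survive itself.

Let $t_j\ge t_0$ be the first time at which $j$ has gap above $6\lambda_s$ in $R^s$. Take distinct $j,l\in A$ with $t_j\le t_l$. There are three cases.

- If $t_l=\infty$, nothing survives $l$.
- If the gap of $l$ at time $t_j$ exceeds $2\lambda_s$, then $l$ does not survive $j$, by step 4.
- Otherwise $R_j^s(t_j)<R_l^s(t_j)-4\lambda_s$, so $j$ does not survive $l$, by step 2.

In each pair, at most one object survives the other. So the expected number of survivors is at most $|A|/2$, and an overflow has probability at most $m2^{-Q}$. All of these arguments apply unchanged to a reset run.

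**Accuracy.** The sum defining $\hat N_j^s$ uses each scale on one interval of rounds. By (4), the interval of scale $k$ contributes error at most $\sigma_k/2$. Summing the geometric series gives
$$|\hat N_j^s(t)-N_j(t)|\le\sigma_{\max\{s,\,s_j(t)\}}.\tag{7}$$

(a) We use downward induction on $s$, for all times at once. The case $s=J$ follows from $G_j,\Lambda\le T\le\lambda_J$.

Let $s<J$. For $u\le t$ and an object $j$, put $k=\max\{s,s_j(u)-1\}$. Then $R_j^s(u)=R_j^k(u)$ and $j\in A_{k+1}(u)$. By (7),
$$|R_j^s(u)-S_j(u)|\le\sigma_{k+1}+Q\rho_k\le L^{-5}\lambda_k.$$
If $k>s$, then $j\notin A_k(u)$, and the induction hypothesis gives $\lambda_k\le G_j(u)+\Lambda(u)$. So Lemma 2(c) applies to $R^s$ with $\eta=L^{-5}$ and $\omega=\Lambda(t)+\lambda_s$. Denote the statistics of $R^s$ by a superscript $R$.

Whenever step 6 is reached, $|\tilde g_j-g_j^R|\le6\lambda_s$. By Lemma 2(b), the level computed there is within $7K\lambda_s$ of $\Lambda^R$. Now consider the ways in which $j$ can leave $A_s$.

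- In step 1, the induction hypothesis applies.
- In step 2 or 4, we have $g_j^R>2\lambda_s$. By Lemma 2(c), this is impossible if $G_j+\Lambda<\lambda_s$.
- In step 6, we have $\Lambda^R>3K\lambda_s$. Lemma 2(c) then gives $\Lambda\ge\lambda_s$.

If instead $j\in A_s(t)$, then $G_j^R\le8\lambda_s$ and $\Lambda^R\le17K\lambda_s$. Lemma 2(c) gives $\Lambda\le18K\lambda_s$, and then $G_j\le9\lambda_s$.

(b) The first inequality is (7). The second follows from $\lambda_0\le\Lambda$ if $s_j(t)=0$, and from (a) at scale $s_j(t)-1$ otherwise.

The sums $\hat N_j$ and $\hat N_j^{s+1}$ have equal increments after $j$ leaves $A_s$. Until then, their errors are at most $\sigma_s$ and $\sigma_{s+1}/4$. This gives the last inequality.

(c) Apply Lemma 2(c) to $\hat S$ with $\eta=2L^{-20}$ and $\omega=\Lambda$. It gives
$$|\hat G_j-G_j|\le CL^{-20}(G_j+\Lambda),\qquad|\hat\Lambda-\Lambda|\le CL^{-17}\Lambda.$$
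Hence $\sigma_{s_j(t)}+|H_j-H_j^\circ|\le CL^{-20}(G_j+\Lambda)$. In every profile,
$$\tau_j\ge\frac{\hat G_j+\hat\Lambda}{2K^4}\ge\frac{G_j+\Lambda}{3L^{12}}.$$
Combining these bounds proves (c).

(d) Let $j\in A_s$ and consider the $j$-boosted profile of scale $s$. By (a) and the estimates in (c), $\hat g_j\le10\lambda_s$ and $\hat\Lambda/K^2+\lambda_s\le2\lambda_s$.

The indices of the other objects are those of the plain profile. By (6) and Lemma 4(d), they are all at most $\hat S^*+\lambda_s/2$, except with negligible probability. Under (6), the index of $j$ is at least $\hat S^*-10\lambda_s+\beta$. Since $\mathbb P(\beta\ge11\lambda_s)=1/e$, object $j$ wins with probability at least $1/4$. Therefore
$$x_j(t)\ge\sum_{s:\,j\in A_s}\frac{\mu_s\nu_j^s}8\ge\sum_{s:\,j\in A_s}\pi_sz_j^s=P_j(t).\qquad∎$$

### B.2 Proof of Lemma 6

We claim that the two runs perform identical operations at all scales $\ge k$, until the first operation that removes $i$ from one of these scales in the reset run.

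Suppose that the runs have agreed so far. At these scales they then have the same probes, estimates, sets and pivots, and $i$ belongs to every set. Their noisy scores agree, except that the score of $i$ may be lower in the reset run. Pivots are marked, so $i$ has never been a pivot at these scales. We check each step.

- Steps 1 and 5 depend only on the common state and the common randomness.
- In step 3, suppose first that the actual maximizer is not $i$. Then it is also the maximizer in the reset run, and the tests agree. If the actual maximizer is $i$, the actual run must go to step 6, because step 4 would mark $i$. The reset run has no larger scores, so it also goes to step 6.
- Steps 2 and 4 therefore use the same thresholds in both runs. They remove the same objects, unless the reset run removes $i$.
- In step 6, the terms of all objects other than $i$ agree. The terms of $i$ are at most $2\lambda_s$ in both runs, because $i$ has passed every step 2. So the tests agree.

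This proves the claim.

If $i\in A_k(t)$ in the reset run, then no such removal has occurred, so the first terms of (2) agree. Otherwise the first term is zero in the reset run.

For the second term, suppose that the reset run marks $i$ at a scale $k'\ge k$ by time $t$. At that moment $i\in A_{k'}$, and by step 1 it has not been removed at any scale $\ge k'$. The claim, applied with $k'$ in place of $k$, shows that the actual run marks $i$ too. This contradicts the hypothesis. ∎

## Appendix C: Proof of Theorem 3

We first analyze the vectors $x(t)$ for arbitrary bids, with all probes granted. Estimated scores and the quantities $H_j$ are always at most $e^{CL}$ in absolute value. So runs that are not good, and the tail events for $Z$ and $\beta$, contribute negligibly to all expectations below.

### C.1 Regret

Let $\Psi_t$ be the average of $\Phi$ over the profile at time $t$. We pass from $\Psi_{t-1}$ to $\Psi_t$ in three moves.

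**Updating the scores and $\gamma_t$.** Keep the $H_j$ and the profile distribution fixed. Then $I_j$ changes by
$$\xi_j=b_j\hat r_t^{\,s_j(t-1)}(j)-\frac{H_j}{10T}.$$
Suppose that the run is good up to time $t-1$. By (1), Lemma 5(c) and $T\ge L^{76}$, we have $|\xi_j|\le L^{-7}\tau_j$ and $\mathbb E_{t-1}\xi_j^2\le\tau_j^2/T$. Taylor's theorem and Lemma 4(a, c) give
$$\mathbb E_{t-1}[\Phi(I+\xi)-\Phi(I)]\le\sum_jp_j\Big(b_jr_t(j)+\frac1T-\frac{H_j}{10T}+\frac{2\tau_j}T\Big)+\mathrm{negl}.$$
Since $2\tau_j\le H_j/10$, the expected increase of $\Psi$ is at most
$$\sum_jx_j(t-1)b_jr_t(j)+\frac1T+\mathrm{negl}.$$

**Updating the $H_j$.** The largest index increases by at most $M_w\Delta H_w$, where $w$ is the winner after this move. Assume (6).

In the main profile, an object $j$ with $\Delta H_j>0$ cannot win. There are two cases.

- Suppose that $H_j=\hat G_j$ is a new record, so that $H_j=\hat g_j$. The index of $j$ is then at most $\hat S^*-3H_j/4$, which is below that of a leader.
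- Suppose that $H_j=\hat\Lambda/K^2$ and $\hat\Lambda$ has just increased. Then $1\le\hat\Lambda=\hat G_le^{-K\hat g_l/\hat G_l}$ for some $l$. Since $\hat G_l\le e^{CL}$, this forces $\hat g_l\le\hat G_l/22$. So the index of $l$ is at least $\hat S^*+\hat\Lambda/22$. The index of $j$ is at most $\hat S^*+\hat\Lambda/(4K^2)$.

In any other profile, Lemma 4(d) shows that the winner has $H_w=\hat\Lambda/K^2+\vartheta$. Hence $\Delta H_w\le\Delta\hat\Lambda/K^2$. These profiles have total probability at most $1/4$. Over all rounds, this move therefore adds at most $\hat\Lambda(T)/(16K^2)+\mathrm{negl}$.

**Updating the boost weights.** A boost of scale $s$ changes the average of $\Phi$ by at most $11\lambda_s$. The total variation of $\nu^s$ over time is at most $2L^{-31}+4L^{-17}\le1$. Over all rounds, this move adds at most $11\sum_s\mu_s\lambda_s\le\lambda_0$.

**Endpoints.** Initially,
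$$\Psi_0\le\lambda_0+CL^7\sum_s\mu_s\lambda_s\le CL^5\lambda_0.$$
At time $T$, let $l$ be a true leader. In a good run, Lemmas 2(a) and 5(b, c) give $\hat S_l\ge S_l-8L^{-20}\hat\Lambda$. Since $\mathbb EM_l\ge1/10$,
$$\Psi_T\ge\hat S_l+\frac{\hat\Lambda}{10K^2}\ge\max_jS_j(T)+\frac{\hat\Lambda(T)}{16K^2}.$$
The last term cancels the cost of the second move. Summing the three moves gives
$$\max_jS_j(T)-\mathbb E\sum_{t,j}x_j(t-1)b_jr_t(j)\le CL^5\lambda_0=CL^{43}\sqrt{DT}.\tag{8}$$

### C.2 Monotonicity up to a Negligible Error

Fix $i$, $t$ and the other bids, and omit $t$ from the notation. We show that, for almost every $b_i$,
$$\frac d{db_i}\mathbb E\,x_i\ge-\mathrm{negl}.\tag{9}$$

Given all other randomness, $x_i$ is a bounded function $h(b_i,y)$ of the exact bid and the vector $y=(\tilde b_{i,s,n})_{s,n}$. It is $e^{CL}$-Lipschitz in its first argument. Its average over $y$ is
$$\int_{y\ge b_i\mathbf 1}h(b_i,y)\prod_{s,n}2^ne^{-2^n(y_{s,n}-b_i)}\,dy.$$
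This is Lipschitz in $b_i$. Leibniz's rule gives, for almost every $b_i$,
$$\frac d{db_i}\mathbb E\,x_i=\mathbb E\,\partial_1h-\sum_{s,n}2^n\,\mathbb E\big[x_i^{(s,n)}-x_i\big],\tag{10}$$
where $x^{(s,n)}$ belongs to the $(s,n)$-reset run.

Since $\sum_{s,n}2^n\le e^{CL}$, we may assume in each term that the runs involved are good. Let $\overline W$ be the average of $W_i$ over the profile in the actual run.

**Step 1: The direct effect.** Fix a profile and put $\Delta=\hat N_i+\tau_i$. By Lemma 5(b, c),
$$\Delta\ge N_i+\tau_i/2\ge\max_{u\le t}|\hat N_i(u)|.$$
Raising the exact bid at unit speed moves only the path $\hat S_i$. So every gap moves at speed at most $\Delta$, and Lemma 2(b) gives $|\dot H_j|\le\Delta$ for all $j$. By (6), for $|\zeta|,|\zeta'|\le Q$ and $j\ne i$,
$$\dot I_i+\zeta\dot\tau_i\ge\tfrac34\Delta,\qquad\dot I_j+\zeta'\dot\tau_j\le\tfrac14\Delta.$$
The profile distribution does not depend on the exact bid. Lemma 4(b) therefore gives
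$$\partial_1h\ge\tfrac12N_i\overline W-\mathrm{negl}.\tag{11}$$

**Step 2: Which resets matter.** A reset changes nothing unless $\tilde b_{i,s,n}$ has been used by time $t$. If it was used at time $u$, then $i\in A_{s+1}(u)$ and $\hat N_i^{s+1}(u)>2^{n-1}\rho_s$. By (7), $N_i\ge2^{n-2}\rho_s$. So for each $s$, the resets that matter satisfy
$$\sum_n2^n\le8N_i/\rho_s.\tag{12}$$

Fix such a reset, and use primes for the reset run. We turn $x_i$ into $x_i^{(s,n)}$ by changing first the parameters $(I,\tau)$ and then the boost weights.

**Step 3: Changing the parameters.** Scales above $s$ are unaffected by the reset, so both runs have the same $\hat N^{s+1}$. By Lemma 5(b), their paths $\hat S$ differ by at most $4\sigma_s$. By Lemma 2(b), in each profile,
$$|I'_j-I_j|+Q|\tau'_j-\tau_j|\le C\sigma_s.$$
Both runs also have the same true statistics. By Lemma 5(b, c),
$$|I'_j-I_j|+|\tau'_j-\tau_j|\le CL^{-8}\tau_j.$$
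Thus Lemma 4(c) applies at every point of the segment between the two parameter vectors. Integrating Lemma 4(b) along this segment shows that $x_i$ increases by at most
$$C\sigma_s\overline W+\mathrm{negl}.\tag{13}$$
In each profile, we also have $W'_i\le2W_i+\mathrm{negl}$.

**Step 4: Changing the boost weights.** All parameters are now those of the reset run. Only scales $k\le s$ have different weights. Fix such a $k$.

Let $p_i$ and $p_i^j$ be the winning probabilities of $i$ in the plain and $j$-boosted profiles of scale $k$, with $p_i^j$ averaged over $\beta$. Let $W^{\rm pl}$, $W^{\rm sp}$ and $W^{\rm bo}$ be the averages of $W'_i$ in the plain, spread and $i$-boosted profiles. For $j\ne i$ we have $p_i^j\le p_i\le p_i^i$. So replacing $\nu^k$ by $\nu'^{\,k}$ increases $x_i$ by at most
$$\frac{\mu_k}2\Big[(\nu_i'^{\,k}-\nu_i^k)_+\,(p_i^i-p_i)+\sum_{j\ne i}\nu_j^k\,(p_i-p_i^j)\Big].\tag{14}$$

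By Lemma 6, the first term vanishes unless $i$ is marked at a scale $\ge k$ in the actual run. In that case, (2) gives
$$(\nu_i'^{\,k}-\nu_i^k)_+\le L^{-31}\le L^{-11}\nu_i^k.$$
Integration by parts in the exponential variable $\beta$ gives $p_i^i-p_i=11\lambda_kW^{\rm bo}$. So the first term in the brackets is at most $11L^{-11}\lambda_k\nu_i^kW^{\rm bo}$.

For the second term, we claim that every $j\ne i$ satisfies
$$p_i-p_i^j\le CL^6\lambda_k\,(W^{\rm pl}+W^{\rm sp})+\mathrm{negl}.\tag{15}$$
Put $\bar\beta=11Q\lambda_k$ and ignore the negligible event $\beta>\bar\beta$. We use the formulas of Lemma 4(d), with $\tau$ denoting the value in the plain profile. A boost $\beta$ on $j$ divides $p_i$ by $1+p_j(e^{\beta/\tau}-1)$. There are four cases.

1. If $\tau\ge\bar\beta$, the loss is at most $2(\bar\beta/\tau)p_i(1-p_i)=2\bar\beta W^{\rm pl}$.
2. If $\tau<\bar\beta$ and $p_i\le0.9$, the loss is at most $p_i\le10\bar\beta W^{\rm pl}$.
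3. If $\tau<\bar\beta$ and $\hat S_i-\hat S_j>2Q\bar\beta$, then $p_je^{\beta/\tau}$ is negligible, and so is the loss.
4. Otherwise $\tau<\bar\beta$, $p_i>0.9$ and $\hat S_i-\hat S_j\le2Q\bar\beta$. Increase the common value $\tau$ to $2Q\bar\beta$. At that value $p_j/p_i\ge e^{-2}$, so $p_i<0.89$. Along the way, Lemma 4(b) gives $|\partial p_i/\partial\tau|\le3QW_i+\mathrm{negl}$. Hence the integral of $W_i$ over this range is at least $c/Q$. In the spread profile, the common value is uniform on $[\tau,\tau+2Q\bar\beta]$. Therefore $W^{\rm sp}\ge c/(L^6\lambda_k)$, while the loss is at most $1$.

This proves (15).

Recall that $\|\nu^k\|_1\le5L^{-17}$. In the actual run, the plain, spread and $i$-boosted profiles have probabilities at least $\mu_k/4$, $\mu_k/2$ and $\mu_k\nu_i^k/2$. Together with $W'_i\le2W_i+\mathrm{negl}$, this bounds (14) by $CL^{-11}\lambda_k$ times the contribution of scale $k$ to $\overline W$, up to a negligible error. Summing over $k\le s$ and adding (13) gives
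$$x_i^{(s,n)}-x_i\le C(\sigma_s+L^{-11}\lambda_s)\overline W+\mathrm{negl}\le CL^{-3}\rho_s\overline W+\mathrm{negl}.\tag{16}$$

**Step 5: Summing up.** Substitute (11), (12) and (16) into (10). There are $O(L)$ scales, so
$$\frac d{db_i}\mathbb E\,x_i\ge\Big(\frac12-\frac C{L^2}\Big)N_i\,\mathbb E\,\overline W-\mathrm{negl}.$$
This proves (9).

### C.3 Completing the Proof

Suppose that Algorithm 1 reaches step 3. By Lemma 5(d), its test ever fails with only negligible probability. So the probability of showing $i$ in round $t+1$ is $\mathbb E\,x_i(t)$, up to a negligible error. Rounding the bids and step 2 each add at most $1$ to the regret. Hence (8) gives the regret bound.

For monotonicity, it suffices to compare two consecutive multiples of $1/T$. By (9), raising $b_i$ by $1/T$ lowers the probability of showing $i$ under step 3 by at most a negligible amount. Step 2 raises the overall probability by
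$$\frac1T\cdot\frac1T\cdot\frac{1-1/m}m\ge\frac1{2mT^2}\ge e^{-3L}.$$
This exceeds the negligible loss when $L_0$ is large enough. Thus Algorithm 1 is exactly monotone in every round. ∎
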